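# A Short Proof of the Lower Bounds for Nonparametric Estimation of Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of $\dot u=f(u)$ in $\mathbb R^d$ are measured with noise, and the $\beta$-Hölder function $f$ is to be estimated. Schötz and Siebel proved minimax lower bounds for this problem in their stubble and snake models, both leading to the rate $n^{-2\beta/(2(\beta+1)+d)}$ for the squared error. We give a short, self-contained proof of these bounds for pointwise, $L^p$ and uniform loss. The main observation is that a bump in the speed changes a travel time by the same amount wherever it is placed. Hiding one bump in either half of each cell of a grid therefore splits the data into independent tests of single bits. The construction also proves the conjecture of Schötz and Siebel that the snake bounds hold for a single trajectory.

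## 1 Introduction

**Motivation.** A local change of a vector field usually affects a solution at all later times. Lower bounds for learning a dynamical system therefore need perturbations whose effect stays local. We show that very simple ones exist.

**Model.** Write $U(f,x,\cdot)$ for the solution of $\dot u=f(u)$ with $u(0)=x$. The data are $n$ measurements
$$Y_{j,i}=U(f,x_j,t_{j,i})+\varepsilon_{j,i},\tag{1.1}$$
and the target is $f$ on $[0,1]^d$.

**Related Work.** The bounds proved here are due to Schötz and Siebel [SS24], and we know of no other proof of them. The closest later work is by Henneuse [Hen25], who treats pointwise loss for Lipschitz fields and random initial conditions. He perturbs a constant field parallel to itself, as we do. His single bump sits at the end of the observation window, so its lasting effect goes unobserved, and he takes the time-discretization term from [SS24]. Time-dependent fields observed without measurement noise are studied in [YBM26].

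**Upper Bounds, Stubble and Snake.** The *stubble model* has many short trajectories with well-spread starting points. In the *snake model*, the trajectories pass within distance $\delta$ of every point of the cube. Schötz [Sch26] constructs estimators that match the pointwise lower bound in the stubble model. They also match the uniform bound in the snake model, up to logarithms, when $\delta$ is not too small.

**Contributions.** We reprove the main results of [SS24]: Theorems 3.4, 3.6, 4.7, 4.9 and Corollaries 3.11, 3.13, 4.11, 4.13. For a constant time step $\Delta t$, and under the conditions stated below, they bound the minimax squared error at a point from below by a constant times

- **in the stubble model:** $\Delta t^{2\beta}+(n\Delta t^2)^{-2\beta/(2\beta+d)}$;
- **in the snake model:** $\delta^{2\beta}+(\delta^{d-1}\Delta t)^{2\beta/(2(\beta+1)+d)}$;
- **in both models:** $n^{-2\beta/(2(\beta+1)+d)}$.

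The three technical parts of the original proof are replaced as follows.

| Step | In [SS24] | Here |
|---|---|---|
| Snake, probabilistic | Transversal pulses bend the trajectories. This requires a symmetry lemma, Grönwall estimates and a covering lemma. | A speed bump takes one of two positions. The trajectories stay on fixed lines. |
| Stubble, deterministic | The field is defined through an inverse function. Its smoothness requires Faà di Bruno's formula twice and an induction. | The speed is $b\pm a\cos$. |
| Reduction to testing | A master theorem treats the three losses separately, using the two-point, Fano and Varshamov–Gilbert bounds. | One elementary inequality, (B.2), serves all three losses. |

We use no result of [SS24]. We do not reprove their master theorem for general regression, and we do not track the dependence of constants on fixed parameters as their appendices do.

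We keep several of their ideas: bumps on a resting background and periodic speeds in the stubble model, and parallel trajectories with perturbations hidden between them in the snake model. Averaging over a hypercube of hypotheses is Assouad's method [Ass83; Tsy09, Chapter 2]. The use of independent cells for the uniform loss is also classical; see [Kor93].

**Overview.** Section 2 fixes the setting. Sections 3 and 4 state the bounds and derive their corollaries. Appendix A constructs the hypotheses, Appendix B contains the testing argument, and Appendices C and D complete the proofs. Appendix E, which is not needed for the main results, settles the single-trajectory conjecture.

## 2 General Model

### 2.1 Model Definition

We write $|\cdot|$ for the Euclidean norm, $e_k$ for the unit vectors, $\Pi_kx$ for the $k$-th coordinate of $x$, and $\Pi_{-1}x$ for $x$ without its first coordinate.

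Fix $\beta\ge1$, let $\ell$ be the largest integer strictly below $\beta$, and fix $L_0,\dots,L_\ell,L_\beta>0$. The class $\mathcal F$ consists of all $f\colon\mathbb R^d\to\mathbb R^d$ whose components $g$ satisfy
$$\|D^kg(x)\|_{\rm op}\le L_k\quad(0\le k\le\ell),\qquad\|D^\ell g(x)-D^\ell g(y)\|_{\rm op}\le L_\beta|x-y|^{\beta-\ell}$$
for all $x,y$. Such functions are Lipschitz, so solutions exist for all times and are unique.

In (1.1), trajectory $j\in\{1,\dots,m\}$ starts at a known point $x_j$ and is measured at known times $0\le t_{j,1}\le\dots\le t_{j,n_j}=T_j$. Put
$$n=\sum_jn_j,\qquad n_{\max}=\max_jn_j,\qquad T_{\max}=\max_jT_j,\qquad T_{\rm sum}=\sum_jT_j.$$
The errors $\varepsilon_{j,i}$ are independent with a common centered law $P^\varepsilon$.

**Assumption 2.1 (Noise).** The Kullback–Leibler divergence between translates of $P^\varepsilon$ satisfies $\mathrm{KL}(v+P^\varepsilon,v'+P^\varepsilon)\le C_{\rm noise}|v-v'|^2$ for all $v,v'\in\mathbb R^d$.

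A *constant* is a positive number depending only on $d,\beta,L_0,\dots,L_\ell,L_\beta$ and the constants of the assumptions in force. We write $A\lesssim B$ if $A$ is at most a constant times $B$.

### 2.2 Target: Estimation of the Model Function

Fix any $x_0\in[0,1]^d$ and $p\in[1,\infty)$. Throughout, $\|g\|$ stands for any one of the three losses
$$|g(x_0)|,\qquad\Big(\int_{[0,1]^d}|g(x)|^p\,dx\Big)^{1/p},\qquad\sup_{x\in[0,1]^d}|g(x)|.$$
For $N\ge e$, set
$$\langle N\rangle:=\begin{cases}N&\text{for the pointwise and the }L^p\text{ loss},\\ N/\log N&\text{for the uniform loss.}\end{cases}$$
This is increasing in $N$, and $1\le\langle N\rangle\le N$. Infima over $\hat f$ run over all estimators. These are jointly measurable in data and state, and have measurable loss.

## 3 Stubble Model

### 3.1 Model

The initial conditions are given and must not cluster.

**Assumption 3.1 (Cover).** For each $\rho>0$, every open ball of radius $\rho$ with center in $[0,1]^d$ contains $x_j$ for at most $\max(1,C_{\rm cvr}m\rho^d)$ indices $j$.

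### 3.2 Lower Bound – Probabilistic

**Theorem 3.2** ([SS24, Theorem 3.4]). *Under Noise and Cover, there is a constant $C$ such that the following holds. If $N:=mn_{\max}T_{\max}^2\ge C$ and $m^{2\beta/d}\ge n_{\max}T_{\max}^2$, then*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf P_f\Big(C\|\hat f-f\|\ge\langle N\rangle^{-\frac\beta{2\beta+d}}\Big)\ge\frac14.$$

The second condition is slightly weaker than in [SS24], where it carries a factor $C$. The proof is in Appendix C.2. Its idea is that a bump of width $r$ and height $r^\beta$ moves $\lesssim mn_{\max}r^d$ observed states, each by at most $r^\beta T_{\max}$.

### 3.3 Lower Bound – Deterministic

**Theorem 3.3** ([SS24, Theorem 3.6]). *There is a constant $C$ such that, for $0<\Delta t\le C^{-1}$, some $f_+,f_-\in\mathcal F$ satisfy*
$$U(f_+,x,i\Delta t)=U(f_-,x,i\Delta t)\qquad\text{for all }x\in\mathbb R^d,\ i\in\mathbb Z,$$
*and $C\|f_+-f_-\|\ge\Delta t^\beta$ for all three losses.*

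The proof, in Appendix C.1, uses two cosine speed profiles whose period is crossed in exactly one time step.

### 3.4 Combined Lower Bounds

**Corollary 3.4** ([SS24, Corollaries 3.11 and 3.13]). *Assume Noise, Cover and $t_{j,i}=i\Delta t$, and let constants also depend on $n_{\max}$. There is a constant $C$ such that $\Delta t\le C^{-1}$ and $n\Delta t^2\ge C$ imply*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|^2\ \gtrsim\ \Delta t^{2\beta}+\langle n\Delta t^2\rangle^{-\frac{2\beta}{2\beta+d}}\ \gtrsim\ \langle n\rangle^{-\frac{2\beta}{2(\beta+1)+d}}.$$

*Proof.* Here $N=mn_{\max}^3\Delta t^2$ lies between $n\Delta t^2$ and $n_{\max}^3n\Delta t^2$. For large $C$, we also have $n_{\max}T_{\max}^2\le1\le m^{2\beta/d}$. So Theorem 3.2 applies, with $\langle N\rangle\lesssim\langle n\Delta t^2\rangle$. Theorem 3.3 and Lemma B.1 give an error $\gtrsim\Delta t^\beta$ with probability at least $1/2$. By Markov's inequality, the risk dominates each of the two terms up to a constant, and hence their sum.

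For the second inequality, let $\rho=\langle n\rangle^{-1/(2\beta+2+d)}$. The case $\Delta t\ge\rho$ is clear. If $\Delta t<\rho$, then monotonicity and $n\rho^2\ge\sqrt n$ give
$$\langle n\Delta t^2\rangle\le\langle n\rho^2\rangle\le2\rho^2\langle n\rangle=2\rho^{-(2\beta+d)}.$$
So the second term is at least $\rho^{2\beta}/2$. ∎

## 4 Snake Model

### 4.1 Model

Let $d\ge2$, and fix $n$, $T_{\rm sum}$ and $\delta>0$.

**Definition 4.1.** The *$\delta$-tube* of a $C^1$ curve $u\colon[0,T]\to\mathbb R^d$ is
$$\{u(t)+v:\ t\in[0,T],\ \dot u(t)\ne0,\ v\perp\dot u(t),\ |v|\le\delta\}.$$
The class $\Theta$ consists of all $\theta=(f,x_1,\dots,x_m,T_1,\dots,T_m)$ with $m\in\mathbb N$, $f\in\mathcal F$, $T_j>0$ and $\sum_jT_j=T_{\rm sum}$, such that the $\delta$-tubes of the curves $U(f,x_j,\cdot)|_{[0,T_j]}$ cover $[0,1]^d$. We write $f_\theta=f$.

The *design* $(x_j,T_j)_{j\le m}$ is thus part of the parameter, but it is known to the estimator. The $n$ observation times that go with a design do not depend on $f$. They are arbitrary subject to the next condition.

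**Assumption 4.2 (CoverTime).** For each $j$, every closed subinterval of $[0,T_j]$ of length $h>0$ contains $t_{j,i}$ for at most $\max(1,C_{\rm cvrtm}hn/T_{\rm sum})$ indices $i$.

### 4.2 Lower Bound – Probabilistic

**Theorem 4.3** ([SS24, Theorem 4.7]). *Under Noise and CoverTime, there is a constant $C$ such that the following holds. If*
$$C\max\Big(\Big(\frac{T_{\rm sum}}n\Big)^{2\beta+d+1},\frac1{T_{\rm sum}}\Big)\le\delta^{d-1}\le C^{-1}\min\Big(1,\frac n{T_{\rm sum}}\Big),\tag{4.1}$$
*then, with $N:=\delta^{-(d-1)}n/T_{\rm sum}$,*
$$\inf_{\hat f}\sup_{\theta\in\Theta}\mathbf P_\theta\Big(C\|\hat f-f_\theta\|\ge\langle N\rangle^{-\frac\beta{2(\beta+1)+d}}\Big)\ge\frac14.$$

The proof is in Appendix D.2. Its idea is that moving a speed bump within a cell of width $r$ leaves the exit time unchanged. Only the $\lesssim Nr^d$ observed states inside the cell move, each by $\lesssim r^{\beta+1}$.

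### 4.3 Lower Bound – Deterministic

**Theorem 4.4** ([SS24, Theorem 4.9]). *There is a constant $C$ such that, if $\delta\le C^{-1}$ and $\delta^{d-1}T_{\rm sum}\ge C$, then $\Theta$ contains two parameters with the same design whose model functions $f_\pm$ satisfy*
$$U(f_+,x_j,t)=U(f_-,x_j,t)\qquad\text{for all }j\le m,\ t\in\mathbb R,$$
*and $C\|f_+-f_-\|\ge\delta^\beta$ for all three losses.*

The proof, in Appendix D.1, uses a cosine that vanishes on the observed lines.

### 4.4 Combined Lower Bounds

**Corollary 4.5** ([SS24, Corollaries 4.11 and 4.13]). *Assume Noise, CoverTime and (4.1) with a sufficiently large constant $C$. Then*
$$\inf_{\hat f}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat f-f_\theta\|^2\ \gtrsim\ \delta^{2\beta}+\Big\langle\frac n{\delta^{d-1}T_{\rm sum}}\Big\rangle^{-\frac{2\beta}{2(\beta+1)+d}}\ \ge\ \langle n\rangle^{-\frac{2\beta}{2(\beta+1)+d}}.$$

*Proof.* Combine Theorem 4.3, Theorem 4.4 and Lemma B.1 with Markov's inequality, as before. The last step uses $\delta^{d-1}T_{\rm sum}\ge1$. ∎

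## A Analytical Results

### A.1 Smoothness

**Lemma A.1.** *Let $\phi\colon\mathbb R^d\to\mathbb R$ be smooth with $\|D^k\phi\|_{\rm op}\le A$ everywhere for $0\le k\le\ell+1$, where $A\ge1$. Let*
$$0<r\le1,\qquad a=\kappa r^\beta,\qquad0<\kappa\le\frac{\min(L_0,\dots,L_\ell,L_\beta)}{4A},$$
*and put $g(x)=a\,\phi((x-x_0)/r)\,e_1$. Then $2g\in\mathcal F$. Hence $be_1+g\in\mathcal F$ for $0\le b\le L_0/2$.*

*Proof.* For $k\le\ell$, the $k$-th derivative of $g$ is bounded by $\kappa r^{\beta-k}A\le L_k/4$. Moreover,
$$\|D^\ell\phi(y)-D^\ell\phi(y')\|_{\rm op}\le A\min(2,|y-y'|)\le2A|y-y'|^{\beta-\ell}.$$
So $D^\ell g$ has Hölder constant at most $2A\kappa\le L_\beta/2$. The last claim follows because $\mathcal F$ is convex. ∎

### A.2 Waves and Bumps

Let $0<r\le1$, $0\le b\le L_0/2$ and $a=\kappa r^\beta$. From now on, $\kappa$ is a constant small enough for Lemma A.1 to place the following two families in $\mathcal F$. In particular, $a\le L_0/4$.

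**Waves.** For a coordinate $k$, let
$$f_\pm(x)=\big(b\pm a\cos(\pi\,\Pi_k(x-x_0)/r)\big)\,e_1.\tag{A.1}$$
Then $\|f_+-f_-\|\ge a/2$ for all three losses. Indeed, the distance at $x_0$ is $2a$. Also, $[0,1]$ contains $\lfloor1/r\rfloor\ge1/(2r)$ full periods of the absolute value of the cosine, each with integral $2r/\pi$. So the $L^1$ distance, and hence the $L^p$ distance, is at least $2a/\pi$.

**Bumps.** Fix a smooth $K\colon\mathbb R^d\to[0,1]$ that has compact support in $(-1,1)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. Define a grid and disjoint open *cells* by
$$Z=(x_0+4r\mathbb Z^d)\cap[0,1]^d,\qquad Q_z=z+(-r,3r)^d\quad(z\in Z).$$
For $\omega\in\{0,1\}^Z$, let
$$f_\omega=v_\omega e_1,\qquad v_\omega(x)=b+a\sum_{z\in Z}K\Big(\frac{x-z}r-2\omega_ze_1\Big).\tag{A.2}$$
Each cell contains exactly one bump. The bit $\omega_z$ says whether it lies in the first or the second half of the cell in direction $e_1$. Since the supports are disjoint, Lemma A.1 applies with $A$ depending only on $K$ and $\ell$.

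With $B_z=(z+[-\frac r2,\frac r2]^d)\cap[0,1]^d$, we have
$$f_\omega=(b+a-a\omega_z)e_1\ \text{ on }B_z,\qquad\operatorname{vol}(B_z)\ge(r/2)^d,\qquad\#Z\ge(8r)^{-d}.\tag{A.3}$$
The last bound holds because the grid has at least $\max(1,\lfloor1/(4r)\rfloor)$ points in each direction.

**Lemma A.2 (Locality).** *Let $u_\omega=U(f_\omega,x,\cdot)$, where either $b=0$, or $b>0$ and $\Pi_1x=-1$.*

1. *The set $J_z=\{t\ge0:u_\omega(t)\in Q_z\}$ is a possibly empty interval that does not depend on $\omega$. If $b>0$, its length is at most $4r/b$.*
2. *If $t\ge0$ lies in no $J_z$, then $u_\omega(t)$ does not depend on $\omega$.*
3. *If $t\in J_z$, then $u_\omega(t)$ depends only on $\omega_z$. Its two possible values differ by at most $a(t-\inf J_z)$.*

*Proof.* If $b=0$, all points outside the cells are equilibria. By uniqueness, a solution is constant or stays in the cell where it starts. This gives 1 and 2.

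If $b>0$, write $x=(-1,\lambda)$. The solution starts before all cells, moves along $\mathbb R\times\{\lambda\}$, and reaches $(y,\lambda)$ at time $\int_{-1}^yd\xi/v_\omega(\xi,\lambda)$. If this line meets $Q_z$, then crossing $Q_z$ takes time
$$\frac{2r}b+\int_{-1}^1\frac{r\,d\xi}{b+aK\big(\xi,(\lambda-\Pi_{-1}z)/r\big)}\ \le\ \frac{4r}b,$$
whichever half contains the bump. Outside the cells the speed is $b$. So the arrival time at any point outside the open cells, including entry and exit points, does not depend on $\omega$. This again gives 1 and 2.

In both cases, all $u_\omega$ are at the same point at time $\inf J_z$. During $J_z$ they follow $f_\omega|_{Q_z}$, which depends only on $\omega_z$, and their velocities lie in $[b,b+a]e_1$. This gives 3. ∎

## B Lower Bounds in General

### B.1 Two Hypotheses

**Lemma B.1.** *If $f_+$ and $f_-$ give the data the same law, then every estimator has error at least $\frac12\|f_+-f_-\|$ with probability at least $\frac12$ under one of them.*

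*Proof.* By the triangle inequality, the two events $\{\|\hat f-f_\pm\|\ge\frac12\|f_+-f_-\|\}$ cover the sample space. ∎

### B.2 Independent Bits

Suppose that Lemma A.2 applies to every observed trajectory. Sort the observations into blocks according to the cell that contains their noise-free state, with one further block for the rest. The blocks do not depend on $\omega$, and the law of the data under $f_\omega$ factorizes:
$$\mathbf P_\omega=P_*\otimes\bigotimes_{z\in Z}P_{z,\omega_z},\qquad\mathrm{KL}(P_{z,0},P_{z,1})\le C_{\rm noise}\,\nu\,a^2\tau^2.\tag{B.1}$$
Here $\nu$ is any bound on the number of observations in a cell, and $\tau$ is any bound on the time an observed trajectory spends in a cell. The inequality follows from Lemma A.2(3), Noise and the additivity of KL over independent observations.

**Proposition B.2.** *For each $\gamma\ge1$ there is $N_0=N_0(d,\gamma)\ge e$ such that the following holds. Let $N\ge N_0$ and $r=\langle N\rangle^{-1/\gamma}$. If (B.1) holds with*
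$$C_{\rm noise}\,\nu\,a^2\tau^2\le H:=\frac{Nr^\gamma}{16\gamma},$$
*then every estimator satisfies*
$$\max_\omega\mathbf P_\omega\big(\|\hat f-f_\omega\|\ge16^{-d-1}a\big)\ge\frac14.$$

*Proof.* Draw $\omega$ uniformly, and let $\mathbf P$ be the joint law of $\omega$ and the data. It suffices to bound the probability under $\mathbf P$.

**(a) Guessing bits.** Let $p_{z,0},p_{z,1}$ be densities of $P_{z,0},P_{z,1}$ with respect to a common measure, and let $V_z=\frac12\int|p_{z,0}-p_{z,1}|$. Jensen's inequality and Cauchy–Schwarz give the Bretagnolle–Huber bound [BH79]:
$$e^{-H}\le\Big(\int\sqrt{p_{z,0}p_{z,1}}\Big)^2\le\int\min(p_{z,0},p_{z,1})\int\max(p_{z,0},p_{z,1})=(1-V_z)(1+V_z).$$
Thus $V_z\le\sqrt{1-e^{-H}}$. For any $S\subseteq Z$ and any guesses $\hat\omega_z$ computed from the data,
$$\mathbf P(\hat\omega_z=\omega_z\text{ for all }z\in S)\le\prod_{z\in S}\frac12\int\max(p_{z,0},p_{z,1})\le\Big(\frac{1+\sqrt{1-e^{-H}}}2\Big)^{\#S}.\tag{B.2}$$
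To see the first inequality, condition on the blocks not indexed by $S$. They are independent of the bits and blocks indexed by $S$. The conditional probability is therefore $2^{-\#S}\int\prod_{z\in S}p_{z,\hat\omega_z(y)}(y_z)$, and we bound each factor by the maximum.

For $x\in B_z$, guess $\omega_z$ by choosing the value in (A.3) nearest to $\hat f(x)$. A wrong guess implies $|\hat f(x)-f_\omega(x)|\ge a/2$.

**(b) Pointwise and $L^p$ loss.** Here $1-e^{-H}\le H\le1/16$. So (B.2) with $S=\{z\}$ gives
$$\mathbf P\big(|\hat f(x)-f_\omega(x)|\ge a/2\big)\ge\tfrac38\qquad\text{for all }x\in B:=\bigcup_zB_z.$$
Since $x_0\in B$, the pointwise claim follows.

Let $W$ be the fraction of the volume of $B$ on which $|\hat f-f_\omega|\ge a/2$. By Fubini's theorem, $\frac38\le\mathbf EW\le\frac18+\mathbf P(W\ge\frac18)$. By (A.3), $\operatorname{vol}(B)\ge16^{-d}$. So with probability at least $1/4$, the $L^1$ error, and hence the $L^p$ error, is at least $\frac a2\cdot\frac18\cdot16^{-d}$.

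**(c) Uniform loss.** Here $e^{-H}=N^{-1/(16\gamma)}$. Guess each $\omega_z$ from $\hat f(z)$, and take $S=Z$. As $\sqrt{1-t}\le1-t/2$, all guesses are right with probability at most
$$\exp\big(-\tfrac14e^{-H}\#Z\big)\le\exp\Big(-\tfrac14\,8^{-d}N^{-\frac1{16\gamma}}(N/\log N)^{\frac d\gamma}\Big).$$
This tends to $0$ as $N\to\infty$, so it is at most $3/4$ for $N\ge N_0$. ∎

## C Proofs for Section 3

### C.1 Stubble Model – Lower Bound – Deterministic

*Proof of Theorem 3.3.* Let $\Delta t\le8/L_0$. Take the waves (A.1) with
$$k=1,\qquad r=L_0\Delta t/8,\qquad b=\sqrt{(L_0/4)^2+a^2}.$$
Then $a<b\le L_0/2$, so both speeds are positive and $2r$-periodic. From any starting point, advancing by $2r$ takes time
$$\int_0^{2r}\frac{d\xi}{b\pm a\cos(\pi\xi/r)}=\frac{2r}{\sqrt{b^2-a^2}}=\Delta t.$$
(This is the standard integral for the period of the nonuniform oscillator [Str94, Section 4.3].) Hence $U(f_\pm,x,i\Delta t)=x+2ir\,e_1$ for all $i\in\mathbb Z$. Finally, $\|f_+-f_-\|\ge a/2\gtrsim\Delta t^\beta$. ∎

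### C.2 Stubble Model – Lower Bound – Probabilistic

*Proof of Theorem 3.2.* Let $\gamma=2\beta+d$ and $r=\langle N\rangle^{-1/\gamma}$. Take the bumps (A.2) with $b=0$. The condition $m^{2\beta/d}\ge n_{\max}T_{\max}^2$ says that $m^{\gamma/d}\ge N$. Hence $mr^d\ge mN^{-d/\gamma}\ge1$.

Only trajectories that start in $Q_z$ visit $Q_z$, and $Q_z$ lies in the open ball of radius $3\sqrt d\,r$ around $z\in[0,1]^d$. By Cover, (B.1) holds with $\nu\lesssim n_{\max}mr^d$ and $\tau=T_{\max}$. Therefore
$$\nu a^2\tau^2\lesssim\kappa^2Nr^\gamma,$$
with an implied constant that does not depend on $\kappa$. For a small enough constant $\kappa$, Proposition B.2 applies. As $a=\kappa\langle N\rangle^{-\beta/\gamma}$, this is the claim. ∎

## D Proofs for Section 4

Both theorems use the same design. Taking $C\ge1$, we have $\delta\le1$. Put
$$b=L_0/2,\qquad s=\delta/\sqrt d,\qquad\Lambda=\Pi_{-1}x_0+s(\mathbb Z+\tfrac12)^{d-1}.$$
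We need two properties of $\Lambda$.

- **(Λ1)** Every cube $y+[0,s)^{d-1}$ contains exactly one point of $\Lambda$.
- **(Λ2)** The first coordinate of each point of $\Lambda$ lies in $\Pi_2x_0+s(\mathbb Z+\frac12)$.

Start one trajectory at $(-1,\lambda)$ for each $\lambda\in\Lambda\cap[0,2]^{d-1}$. Then $m\le(3/s)^{d-1}$. Since $T_{\rm sum}\ge C\delta^{-(d-1)}$ with $C$ large, there are $T_j\ge2/b$ with sum $T_{\rm sum}$, and any such choice will do. (Under (4.1) we have $T_{\rm sum}/n\le1$, so the $T_j$ can be taken to be multiples of $T_{\rm sum}/n$. Equidistant sampling is thus included.)

Let $f=ve_1\in\mathcal F$ with $v\ge b$ on the lines $\mathbb R\times\{\lambda\}$. Then the trajectories run through the segments $[0,1]\times\{\lambda\}$. By (Λ1), each point of $[0,1]^{d-1}$ is within $s\sqrt{d-1}\le\delta$ of one of the chosen $\lambda$. So the tubes cover $[0,1]^d$, and $f$ with this design belongs to $\Theta$.

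### D.1 Snake Model – Lower Bound – Deterministic

*Proof of Theorem 4.4.* Take the waves (A.1) with $k=2$ and $r=s$. By (Λ2), the cosine vanishes on all observed lines. Hence $U(f_\pm,x_j,t)=x_j+bte_1$, and both parameters belong to $\Theta$. Finally, $\|f_+-f_-\|\ge a/2\gtrsim\delta^\beta$. ∎

### D.2 Snake Model – Lower Bound – Probabilistic

*Proof of Theorem 4.3.* Let $\gamma=2(\beta+1)+d$. Condition (4.1) gives $C\le N\le(n/T_{\rm sum})^\gamma$. So $r=\langle N\rangle^{-1/\gamma}$ satisfies $rn/T_{\rm sum}\ge1$. If $r\le\delta$, the claim follows from Theorem 4.4 and Lemma B.1.

If $r>\delta$, take the bumps (A.2). They define parameters in $\Theta$ because $v_\omega\ge b$. By (Λ1), at most $(5r/s)^{d-1}$ trajectories meet a given cell. Each stays there for a time interval of length at most $\tau=4r/b$. By CoverTime, this interval contains $\lesssim rn/T_{\rm sum}$ observations. So (B.1) holds with
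$$\nu\lesssim\Big(\frac r\delta\Big)^{d-1}\frac{rn}{T_{\rm sum}}=Nr^d,\qquad\text{and hence}\qquad\nu a^2\tau^2\lesssim\kappa^2Nr^\gamma.$$
As before, Proposition B.2 gives the claim for a small enough constant $\kappa$. ∎

This completes the proof of the main results.

## E Single Trajectory

In [SS24, Appendix E], the parallel lines are joined into one spiral for $d=2$ and $\beta=1$. The authors conjecture that one trajectory suffices for all $d\ge2$ and $\beta\ge1$. Our perturbations only change speeds, so they can be placed on a higher-dimensional version of that spiral.

**Proposition E.1.** *Theorems 4.3 and 4.4 and Corollary 4.5 remain true when $\Theta$ is restricted to $m=1$.*

*Proof.* **(a) Coordinates.** Take a smooth simple closed plane curve that contains $[-5,5]\times\{0\}$ and has a tubular neighborhood of radius $6$. One is obtained by dilating any smooth simple closed curve that follows the first axis near the origin. Let $\sigma>10$ be its length, and put $\mathbb T=\mathbb R/\sigma\mathbb Z$.

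Use arc length and signed normal distance as coordinates, and reparametrize the latter by a diffeomorphism $\mathbb R\to(-6,6)$ that fixes $[-5,5]$ pointwise. This gives a smooth embedding $\mathbb T\times\mathbb R\to\mathbb R^2$ that is the identity on $[-5,5]^2$. Apply it successively to the coordinate pairs $(1,d),\dots,(d-1,d)$. The result is a smooth embedding $\Phi\colon\mathbb T^{d-1}\times\mathbb R\to\mathbb R^d$ that is the identity on $[-5,5]^d$.

**(b) Background field.** Let $q=\lceil\sigma\sqrt d/\delta\rceil$ and redefine $s=\sigma/q$, so that $\delta/(2\sqrt d)\le s\le\delta/\sqrt d$. Put
$$w=s\,(1,q^{-1},\dots,q^{-(d-2)})\in\mathbb R^{d-1}.$$
Fix a smooth $\chi\ge0$ on $\mathbb T$ that has integral $1$ and vanishes on $[-5,5]$. Fix a smooth, compactly supported $\eta\ge0$ on $\mathbb R$ that equals $1$ on $[-5,5]$. Let $F$ be the push-forward under $\Phi$ of the vector field
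$$y\mapsto\eta(y_d)\,\big(1,\chi(y_1)w\big),$$
extended by zero. Then $F=e_1$ on $[-5,5]^d$. Moreover, $F$ is affine in $w$ with fixed smooth, compactly supported coefficients, and $|w|\le1$. So we can redefine $b>0$ as a constant, independent of $\delta$, with $2bF\in\mathcal F$.

**(c) The trajectory.** Choose $\lambda_0\in[-3,-2]^{d-1}$ with first coordinate in $\Pi_2x_0+s(\mathbb Z+\frac12)$. Follow $bF$ from $(-1,\lambda_0)$. The coordinate $y_d$ is nondecreasing. As long as $|y_d|\le5$, each turn of $y_1$ takes time $\sigma/b$ and adds $w$ to $\Pi_{-1}y$. Hence the full orbit meets $R=[-1,4]^d$ exactly in the segments $[-1,4]\times\{\lambda\}$ with $\lambda\in\Lambda\cap[-1,4]^{d-1}$, where now
$$\Lambda=\lambda_0+\mathbb Zw+\sigma(\mathbb Z^{d-2}\times\{0\}).$$
Each segment is traversed once. All passages occur within the first $7q^{d-2}/s+1\lesssim\delta^{-(d-1)}$ turns, hence during $[0,T_{\rm sum}]$ if $C$ is large.

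Property (Λ2) holds because $\sigma=qs$. For (Λ1), let $w_k$ be $w$ shifted $k-1$ places to the right, with zeros entering on the left. Then $w_{k+1}=qw_k-\sigma e_k$ for $k\le d-2$. So $w_1,\dots,w_{d-1}$ is a basis of the lattice $\Lambda-\lambda_0$. This basis is triangular with diagonal entries $s$, and choosing the integer coefficients one at a time gives (Λ1).

**(d) Hypotheses.** In (A.1) and (A.2), replace the background $be_1$ by $bF$. In (A.1), also multiply the cosine by a fixed smooth cutoff that is supported in $R$ and equals $1$ on $[0,1]^d$. The rescaled cutoff has uniformly bounded derivatives because $s\le1$. By Lemma A.1 and convexity, all these fields lie in $\mathcal F$ for a small constant $\kappa$.

The wave perturbation vanishes on the whole orbit by (Λ2), so Appendix D.1 applies. The fields $f_\omega$ agree outside $R$, which contains all cells. By Lemma A.2, the duration and endpoint of each passage through $R$ do not depend on $\omega$. By induction, neither do the starting times of the passages. The passages therefore play the role of the separate trajectories in Appendix D. The covering argument, the factorization (B.1) and the count in Appendix D.2 apply to them unchanged. ∎
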